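\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{{\rm E}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\vone}{\bs 1}
\newcommand{\hp}{\widehat p}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{rem}[defn]{Remark}
\newtheorem{ass}[defn]{Assumption}
\newcommand{\qed}{\hfill $\square$}
\newenvironment{proof}{\noindent {\bf Proof }}{\qed\vspace{0.5\baselineskip}}

\begin{document}

\title{A characterisation of the first passage time distributions of quasi-birth-and-death processes and fluid queues}
\author{Claude}
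\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
O'Cinneide's theorem recognises the absorption times of finite Markov chains from their Laplace transforms. We solve the corresponding problem for the two basic one-sided Markov additive processes with finitely many phases, in continuous time and without assuming irreducibility: lattice processes with bounded jumps, such as QBDs, and fluid queues.

We prove that the times of first passage below the starting level, when positive and finite, have the same class of distributions in the two models, and we give necessary and sufficient conditions for a distribution to belong to this class. The transform must be algebraic and satisfy conditions like O'Cinneide's. In addition, the branch obtained by going round its dominant singularity must have no further real branch point, and must exceed the transform until it reaches a pole. A distribution in the class with a non-rational transform comes from an irreducible QBD if and only if there is no such pole.
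\end{abstract}

\section{Introduction}

Let $(X,J)$ be a Markov additive process (MAP) whose phase $J$ lives on a finite set $E$, and whose level $X$ does not skip any value on its way down. Two families of such one-sided MAPs are at the centre of matrix-analytic methods. In the lattice case we have the quasi-birth-and-death processes (QBDs), to which every process with bounded jumps may be reduced. In the non-lattice case we have the fluid queues, for which $X$ is piecewise linear.

Ivanovs, Latouche and Taylor~\cite{ilt} develop the lattice and non-lattice theories side by side, in terms of three matrices $G$, $H$ and $R$. If the process is killed at rate $q$, then $G$ gives the Laplace transform of a first passage time. Much is known about how to obtain this transform from the model, see Neuts~\cite{neuts}, Ahn and Ramaswami~\cite{ar} and Bean, O'Reilly and Taylor~\cite{bot}. Our objective is to go in the other direction. Which distributions arise as first passage times, and does the answer depend on whether the increments are lattice or not?

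For finite Markov chains, the first question was answered by O'Cinneide~\cite{oc}: a distribution on $(0,\infty)$ is of phase type (PH) if and only if it has a positive continuous density and a rational transform with a unique pole of maximal real part. The discrete counterpart is due to Soittola~\cite{soi}; see~\cite{maier,reward} for other proofs and~\cite{peralta} for the multivariate problem. With infinitely many levels, the transforms are algebraic, as they solve polynomial systems with nonnegative coefficients. Banderier and Drmota~\cite{bd} determined the exponents that such solutions can have at their dominant singularity. These give necessary conditions, and we know of no published characterisation.

We show that local conditions at the dominant singularity do not suffice. One has to go round the singularity and follow the \emph{second branch} of the transform back along the real axis. Two conditions on this branch complete the characterisation (Theorem~\ref{t:main}). They are the same for QBDs, for QBDs with a boundary and for fluid queues, so that the three models produce one class of distributions. The second branch also tells us whether the QBD can be chosen irreducible (Theorem~\ref{t:irr}). When it can, the block $A_{-1}$ of downward rates can be given rank one. Thus the singular case, whose practical relevance is stressed in~\cite[Section~6.2]{ilt}, already produces every distribution.

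The theorems are stated in the next section. In Section~\ref{s:G} we continue the matrix $G$ to its second branch, and prove that the conditions are necessary. For the converse, we must build a process from nothing but a transform. In Section~\ref{s:z} we construct, on the Riemann surface of the transform, a function $z$ that will play the role of $G$. In Section~\ref{s:cone} we find a shift-invariant cone that is finitely generated over the polynomials in $z$ with nonnegative coefficients; it replaces O'Cinneide's invariant polytope. The processes are assembled in Section~\ref{s:build}. Section~\ref{s:appl} contains applications and Section~\ref{s:concl} some closing comments.

\section{Preliminaries}

\subsection{Notation and assumptions}

All processes evolve in continuous time. The generator $Q$ of $J$ may be reducible or defective, and $J_0$ has a distribution $\bs\beta$ that is part of the model. The random times that we consider are assumed to be almost surely positive and finite. We write $g_n$ for the Taylor coefficients of a power series $g$, and $c$ for a positive constant that may change from one occurrence to the next.

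For a probability distribution on $(0,\infty)$, we denote by $\hp(q)$ its Laplace transform and by $-\gamma\leq 0$ the abscissa of convergence. If $\hp$ is holomorphic at infinity, then termwise inversion shows that there is a density $p$ which is an entire function of exponential type, and $\gamma<\infty$ by Liouville's theorem.

\subsection{The lattice case}

Here $X$ is integer-valued, $X_0=0$, and $A_k$ is the block of rates from level $n$ to level $n+k$. We assume that $A_k=0$ unless $-1\leq k\leq m$, for some finite $m$, and we consider
\[
\tau_{-1}=\inf\{t\geq 0:X_t=-1\}.
\]
The process is a QBD if $m=1$. Grouping the levels into blocks $\{mn,\ldots,mn+m-1\}$ turns any such process into a QBD without changing $\tau_{-1}$. As in~\cite{ilt}, we call the process \emph{irreducible} if the Markov chain $(X,J)$ is irreducible.

A \emph{QBD with a boundary} is a Markov chain on $\{0,1,\ldots\}\times E$ whose level changes by at most one at a time, whose transition and killing rates are level-independent above some level, and whose initial distribution has finite support. Its \emph{lifetime} is the time at which it is killed.

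\subsection{The non-lattice case}

In a fluid queue, $X_t=\int_0^t a_{J_u}\D u$, where the rates $a_i$ are arbitrary real numbers. We consider
\[
\tau_0^-=\inf\{t\geq 0:X_t<0\}.
\]
This time is positive if $\bs\beta$ is carried by the phases with $a_i\geq 0$. In particular, the process is allowed to start in a phase with zero rate.

\subsection{The characterisation}

Define $\ell(v)=\hp(v^2-\gamma)$ for $v>0$, and consider the following conditions.
\begin{itemize}
\item[P1] The transform $\hp$ is algebraic and is holomorphic at infinity, and $p(t)>0$ for all $t>0$.
\item[P2] The only singularity of $\hp$ on the line $\Re(q)=-\gamma$ is $-\gamma$.
\item[P3] The function $\ell$ continues meromorphically along the whole real axis.
\item[P4] Either $\ell$ has a pole at $0$, or else $\ell'(0)\neq 0$ and
\[
\ell(-v)>\ell(v)\qquad\mbox{for all $v>0$ such that $\ell$ has no pole in $[-v,0]$.}
\]
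\end{itemize}
We call $q\mapsto\ell(-\sqrt{q+\gamma})$ the second branch of $\hp$. If $\hp$ is rational, then P3 and P4 hold automatically, and P1 and P2 are O'Cinneide's conditions.

\begin{thm}\label{t:main}
For a probability distribution on $(0,\infty)$, the following are equivalent.
\begin{itemize}
\item[(a)] It is the distribution of $\tau_{-1}$ for a QBD.
\item[(b)] It is the distribution of the lifetime of a QBD with a boundary.
\item[(c)] It is the distribution of $\tau_0^-$ for a fluid queue.
\item[(d)] It satisfies {\rm P1--P4}.
\end{itemize}
In (a) one may take $A_{-1}$ to have at most two non-zero columns. In (c) one may take all rates in $\{-1,0,1\}$, with at most two phases of rate $-1$.
\end{thm}

\begin{thm}\label{t:irr}
Assume that $\hp$ is not rational. The distribution is that of $\tau_{-1}$ for an irreducible QBD if and only if it satisfies {\rm P1--P4} and $\ell$ has no real pole. One may then take $A_{-1}$ to have a single non-zero column.
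\end{thm}

The proofs are carried out on power series. If $\lambda>\gamma$ and
\begin{equation}\label{e:unif}
\hp(q)=f(s),\qquad s=\lambda/(\lambda+q),
\end{equation}
then $q=-\gamma$ corresponds to $s=\rho$, where $\rho=\lambda/(\lambda-\gamma)$. We have $\ell(v)=f(\rho(1-\sigma^2))$ with $\sigma=v/\sqrt{\lambda-\gamma+v^2}$, and this change of variable is an odd analytic diffeomorphism of $\mathbb R$ onto $(-1,1)$. We therefore say that a series $f$ with radius of convergence $\rho$ satisfies P3 and P4 if these conditions hold for $\sigma\mapsto f(\rho(1-\sigma^2))$, with $(-1,1)$ in place of the real axis.

\section{The matrix $G$ and its second branch}\label{s:G}

\subsection{Weighted QBDs}

Let $M_{-1}(s)$, $M_0(s)$ and $M_1(s)$ be square matrices of polynomials with nonnegative coefficients, whose sum has row sums less than one for $0\leq s<1$. We use them as weights for the steps of a path in $\mathbb Z\times E$. Let $G_{ij}(s)$ be the total weight of the \emph{passages of type $(i,j)$}, that is, of the paths from $(0,i)$ that end at $(-1,j)$ on their first visit to level $-1$. Then $G$ is the minimal nonnegative solution of
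\begin{equation}\label{e:G}
G=M_{-1}+M_0G+M_1G^2 .
\end{equation}
By a \emph{passage series} we mean a component of the minimal nonnegative solution of a finite linear system $\bs y=\bs b+N\bs y$, in which the entries of $\bs b$ and $N$ are polynomials in $s$ and the $G_{ij}$ with nonnegative coefficients.

\begin{lem}\label{t:weighted}
In each of the cases (a), (b) and (c), equation \eqref{e:unif} holds for all large $\lambda$ with a passage series $f$.
\end{lem}
\begin{proof}
In the lattice case we uniformise, taking $M_{\pm1}=sA_{\pm1}/\lambda$ and $M_0=s(I+A_0/\lambda)$. In (a) we have $f=\bs\beta G\vone$. In (b), let $\bs q$ be the vector of killing rates at high levels. The transform $\bs x$ of the lifetime, on the event that killing occurs before a high starting level is left downwards, satisfies $\bs x=s\bs q/\lambda+M_0\bs x+M_1(I+G)\bs x$. The transforms $\bs y_k$ of the lifetimes from the levels $k\leq k_0$ satisfy the first-step equations, and for large $k_0$ these are closed by $\bs y_{k_0+1}=\bs x+G\bs y_{k_0}$.

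In (c) we use a version of Ramaswami's reduction~\cite{rama}. Scale the level so that $|a_i|\geq1$ whenever $a_i\neq0$, and kill the process at rate $q$. Write $\bs e_i$ and $P_i$ for the $i$th rows of $I$ and $I+Q/\lambda$. If $a_i\neq0$, then uniformisation and killing events occur at the total rate $(\lambda+q)/|a_i|$ per unit of distance. Hence the motion is made of pieces with independent lengths, exponentially distributed with parameter $\lambda+q$, and after each piece the phase is drawn from
\[
\Pi_i=(1-|a_i|^{-1})\bs e_i+s|a_i|^{-1}P_i .
\]
Place the upward pieces on a stack. With probability $1/2$ a downward piece exhausts the top of the stack, and otherwise it ends first. In both cases, what remains of the longer piece is again exponential. The size of the stack is thus a weighted QBD, for which row $i$ of $(M_{-1},M_0,M_1)$ is
\[
(0,0,\Pi_i),\qquad (0,sP_i,0)\qquad\mbox{or}\qquad(\tfrac12\bs e_i,\tfrac12\Pi_i,0)
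\]
according as $a_i$ is positive, zero or negative. The transform $y_i$ of $\tau_0^-$ from phase $i$ is equal to $\Pi_iG\vone$, $sP_i\bs y$ or $1$, respectively.
\end{proof}

\subsection{An irreducible class of phases}

A \emph{loop} is a path that ends in the phase where it started, and its \emph{displacement} is its net change of level. If the phases communicate and there are displacements of both signs, then the displacements of the loops at any given phase form a group $d\mathbb Z$.

\begin{lem}\label{t:class}
Assume that the phases communicate, that there are loops with displacements of both signs, and that some weight depends on $s$. There is a $\rho_0<\infty$ such that $G(s)$ is finite if and only if $s\leq\rho_0$. Moreover, $G(\rho_0(1-\sigma^2))$ continues meromorphically along $-1<\sigma<1$, where it satisfies
\begin{equation}\label{e:Gv}
G\bs v=z\bs v
\end{equation}
for a scalar $z(\sigma)$ and a vector $\bs v(\sigma)$ that are analytic and strictly positive.
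\end{lem}
\begin{proof}
For $s,z>0$, let $\chi(s,z)$ and $\bs v(s,z)$ be the Perron root and the normalised right Perron vector of $M(s,z)=\sum_kM_k(s)z^k$. They are analytic, and $\partial_s\chi>0$. As there are displacements of both signs, $\log\chi$ has a positive second derivative in $\log z$ and tends to infinity at both ends, see~\cite{miller}. We have $\chi(s,1)<1$ for $s<1$. Also, $\min_z\chi(s,z)\to\infty$ as $s\to\infty$, because some loop with zero displacement has a weight that depends on~$s$. Define $\rho_0$ by $\min_z\chi(\rho_0,z)=1$. For $s=\rho_0(1-\sigma^2)$ and $0\leq\sigma<1$, the roots of $\chi=1$ are then $z(\sigma)\leq z(-\sigma)$, where $z(\cdot)$ is analytic on $(-1,1)$.

Tilting the weights by $z(\sigma)$ and the corresponding vector $\bs v$ gives a stochastic QBD with non-positive drift, whose first passage matrix is stochastic. This is \eqref{e:Gv} for $\sigma\geq0$, and it shows that $G(\rho_0)$ is finite. If $G(s)$ were finite for some $s>\rho_0$, then it would have an eigenvalue $r\geq z(0)$ with a nonnegative eigenvector $\bs x$. By \eqref{e:G} we would have $M(s,r)\bs x=\bs x$, and so $\chi(s,r)=1$, which is impossible.

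To continue $G$, we use the occupation matrices of~\cite[Section~4]{ilt}. For $s<\rho_0$, the total weight of the paths from level $0$ to level $-k$ is
\[
H(-k)=\frac1{2\pi\ii}\oint_{|z|=r}(I-M(s,z))^{-1}z^{k-1}\D z,\qquad z(\sigma)<r<z(-\sigma).
\]
The matrix $H(0)$ is a convergent geometric series in the matrix of first returns, hence it is nonsingular, and $G=H(-1)H(0)^{-1}$. By the equality case in Wielandt's theorem, the zeros of $\det(I-M(s,z))$ on $|z|=z(\sigma)$ are the points $\omega z(\sigma)$ with $\omega^d=1$. They are simple for $s<\rho_0$. For $s=\rho_0$ they are double, and they split into $\omega z(\pm\sigma)$.

Move the contour just inside these zeros. The remaining integral is an analytic function of $s$ on $(0,\rho_0]$. The sum of the residues is a rational function of $s$ and $z(\sigma)$. Both terms are meromorphic in $\sigma$ on $(-1,1)$, therefore so is $G$, and \eqref{e:Gv} persists by analytic continuation.
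\end{proof}

\subsection{The general case}

We decompose the equations into strongly connected components, as is done for other purposes in~\cite{bd,ewy}.

\begin{prop}\label{t:nec}
A passage series $f$ with radius of convergence $\rho\in(0,\infty)$ is algebraic and satisfies {\rm P3} and {\rm P4}.
\end{prop}
\begin{proof}
Write \eqref{e:G} and the linear system together as $y_i=\Phi_i(s,\bs y)$. Delete the unknowns that vanish identically, draw an edge from $y_i$ to each unknown in $\Phi_i$, and keep only $f$ and its descendants. These are finite wherever $f$ is finite. Finally, replace the constant unknowns by their values.

\emph{Step 1: the Jacobian.} Suppose that $0<s\leq\rho$ and $y_i'(s)<\infty$. The descendants of $y_i$ also have finite derivatives. On each strongly connected component among $y_i$ and its descendants we have $\bs y'=\bs b+B\bs y'$, where $B$ is the diagonal block of the Jacobian of $\Phi$, and $\bs y'>0$ and $\bs b\geq0$. Moreover $\bs b\neq0$, since otherwise the equations of the component would involve neither $s$ nor other unknowns, and their minimal solution would be constant. So $B$ has spectral radius less than one, and the implicit function theorem applies at $s$ to the system for $y_i$ and its descendants. This holds for all $s<\rho$, and so all unknowns are algebraic.

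\emph{Step 2: continuation.} If the equations of a component are linear in its own unknowns, then Cramer's rule expresses these rationally in $s$ and their other descendants. Otherwise the component contains $G_{ij}$, $G_{kl}$ and $G_{lj}$, with $(M_1)_{ik}\neq0$. Following the edges from $G_{kl}$ back to $G_{ij}$, we find a passage of type $(i,j)$ that contains another one starting at a higher level. It follows that all the indices in the component belong to one communicating class $E_0$, that $E_0$ has loops with displacements of both signs, and that passages of type $(i,j)$ can visit phase $i$ at arbitrarily high levels. Lemma~\ref{t:class} applies to the diagonal block of $G$ on $E_0$; let $\rho_0$ be its radius.

We claim that $\rho\leq\rho_0$. Given $a,b\in E_0$ with $G_{ab}\neq0$, there are two fixed paths that complete every passage of type $(a,b)$ into a loop at $i$ with zero displacement. Inserting this loop at a sufficiently high point of a fixed passage of type $(i,j)$, we see that $G_{ab}$ is finite wherever $G_{ij}$ is. This proves the claim. Thus $f$ is a rational function of $s$ and of entries of diagonal blocks with $\rho_0\geq\rho$. Those with $\rho_0>\rho$ are analytic on $(0,\rho]$, and the others are covered by Lemma~\ref{t:class}. Hence P3 holds, for $f$ and for every other unknown.

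\emph{Step 3: the inequality.} Assume that $f(\rho)<\infty$, and write $\widetilde y_i(s)$ for the second branch of $y_i$. By Step 1, either $y_i$ is analytic at $\rho$, and then $\widetilde y_i=y_i$, or else $y_i'(\rho)=\infty$. In the latter case we call $y_i$ singular; its derivative in $\sigma$ at $0$ is negative, and $\widetilde y_i>y_i$ just below $\rho$. By Pringsheim's theorem, $f$ is singular.

Let $s$ decrease from $\rho$. Suppose that, before any pole is met, we reach a first point $s_1>0$ at which $\widetilde y_i=y_i$ for some singular $y_i$. The vector $\widetilde{\bs y}$ solves the same system as $\bs y$, and $\widetilde{\bs y}\geq\bs y$ at $s_1$, so that
\[
\widetilde y_k-y_k\geq\sum_j\partial_j\Phi_k(s_1,\bs y)\,(\widetilde y_j-y_j)\qquad\mbox{for all $k$.}
\]
Hence the two branches agree at $s_1$ on all the descendants of $y_i$. By uniqueness in the implicit function theorem they agree near $s_1$, a contradiction. So $\widetilde{\bs y}\geq\bs y$ and $\widetilde f>f$ until some unknown has a pole. At that point the unknown tends to $+\infty$, and so does $\widetilde f$. This is P4.
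\end{proof}

\paragraph{Necessity in Theorem~\ref{t:main}.}
By Lemma~\ref{t:weighted}, the distribution is a mixture of Erlang distributions with a common rate. It has a positive density, and $\hp$ is holomorphic at infinity. Take $\lambda>\gamma$, so that $f$ has radius $\rho=\lambda/(\lambda-\gamma)$. Apart from $-\gamma$, the line $\Re(q)=-\gamma$ is mapped into $|s|<\rho$, which gives P2. The rest is Proposition~\ref{t:nec}. \qed

\paragraph{Necessity in Theorem~\ref{t:irr}.}
Lemma~\ref{t:class} applies to the whole matrix $G$, so $\rho\geq\rho_0$. Since $f$ is not rational, Step 2 gives $\rho=\rho_0$, and so $f(\rho)<\infty$. Applied to the sum of the entries of $G$, Step 3 shows that the second branch $\widetilde G$ is nonnegative until its first pole. But a nonnegative matrix that satisfies \eqref{e:Gv} is locally bounded, so there is no pole. \qed

\begin{rem}\em
In the irreducible case, the second branch is therefore $\bs\beta\widetilde G\vone$, where $\widetilde G$ is a non-minimal nonnegative solution of \eqref{e:G}; such solutions are studied in~\cite{ght}. Its Perron root $z(-\sigma)$ is the outer radius of the annulus where $\sum_kz^kH(k)$ converges, compare~\cite[Section~4.2]{ilt}.
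\end{rem}

\section{The Riemann surface and the function $z$}\label{s:z}

In this section and the next, we treat the case where the second branch has no pole.

\begin{ass}\label{a:reg}
The power series $f$ is algebraic, with nonnegative coefficients and $f(0)=0$. Its radius of convergence is $1$, and $1$ is its only singularity on the unit circle. It satisfies {\rm P3} and {\rm P4}, and $f(1-\sigma^2)$ has no pole in $(-1,1)$.
\end{ass}

\subsection{Notation and approximation}

Let $C$ be the compact Riemann surface of $f$, on which $s$ and $f$ are meromorphic functions. Complex conjugation acts on $C$, and we call a function or a differential \emph{real} if it commutes with this action.

The series $f$ defines a sheet $D\subset C$ over the closed unit disc; let $O$ be its centre. A function $g$ that is holomorphic on $D$ is identified with its Taylor series $g(s)$ at $O$. The second branch defines an arc $\Gamma=\{P_r:0\leq r\leq1\}$, with $s(P_r)=r$. The map $s$ is unramified at $P_r$ for $0<r<1$. The arc meets $D$ only at $P_1$, where $\pm\sqrt{1-s}$ is a local coordinate. At $P_0$ we choose a coordinate $\zeta$ with $s=\zeta^\nu$ and $\zeta\geq0$ on $\Gamma$. The other sheets over the closed unit disc form the compact set
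\[
K=\{P\in C\setminus D:|s(P)|\leq1\}\cup\{P_1\}.
\]

We use Mergelyan's theorem on $C$ in the following form, which combines the theorems of Bishop~\cite{bishop} and Runge, see~\cite{royden,ffw}. \emph{Let $L\subset C$ be compact, and let $\Lambda\subset C\setminus L$ be a non-empty finite set that meets every component of $C\setminus L$. A function that is continuous on $L$ and holomorphic in its interior is a uniform limit on $L$ of meromorphic functions on $C$ with poles only in $\Lambda$.} By adding small multiples of fixed functions, we may also match finitely many values, and finitely many derivatives at interior points. For real data we obtain real approximants by symmetrising.

We also use the transfer theorem~\cite[Theorem~VI.3]{fs}: if $g$ is holomorphic inside
\begin{equation}\label{e:Delta}
\Delta=\{s:|s|\leq1+\delta,\ |\arg(s-1)|\geq\pi/4\}\cup\{1\}
\end{equation}
and $|g|\leq|1-s|^{1/2}$ there, then $|g_n|\leq c(n+1)^{-3/2}$, where $c$ depends only on~$\delta$.

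\subsection{Construction}

On $D$, our function will be close to the first passage series of a lazy symmetric random walk,
\begin{equation}\label{e:walk}
z_*(s)=\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}},\qquad\mbox{for which}\qquad \frac1{z_*}=\frac4s-(2+z_*).
\end{equation}
It is more convenient to construct its reciprocal.

\begin{lem}\label{t:w}
There is a real meromorphic function $w$ on $C$, holomorphic on $(D\cup K)\setminus\{O\}$, with the following properties.
\begin{enumerate}
\item We have $w(P_1)=1$ and $\D w(P_1)\neq0$. The function $Y=4/s-w$ is holomorphic on $D$, with positive Taylor coefficients.
\item Near $P_0$, $w=c\,\zeta e^{\theta(\zeta)}$, with $\theta(0)=0$ and $\theta'(0)>0$. At the other zeros of $s$ in $K$, $w=O(s^2)$. Also, $w$ vanishes at every pole of $f$, and at some point other than $P_0$.
\item We have $w(P_r)>0$ for $r>0$, and $\phi(u)=\log w(P_{e^u})$ satisfies $\phi''(u)>0$ for $u<0$.
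\item If $P\in K$, $|s(P)|=r>0$ and $P\neq P_r$, then $|w(P)|<w(P_r)$.
\end{enumerate}
\end{lem}
\begin{proof}
If $\theta$ has real coefficients, then the bound $1-\cos j\vartheta\leq j^2(1-\cos\vartheta)$ gives, as $x\downarrow0$,
\begin{equation}\label{e:local}
\begin{split}
\theta(x)-\Re\,\theta(xe^{\ii\vartheta})&=(\theta'(0)x+O(x^2))(1-\cos\vartheta),\\
(x\partial_x)^2\theta(x)&=\theta'(0)x+O(x^2).
\end{split}
\end{equation}
Thus property 2 implies properties 3 and 4 for small $r$, on a range that depends only on the constants and on local bounds in property 2.

Let $\cZ$ be a non-empty finite set, invariant under conjugation and disjoint from $D\cup\Gamma$, that contains the poles of $f$ other than $P_0$. Let $\Lambda$ be the fibre of $s$ over a real number greater than $2$ and not in $s(\cZ)$.

\emph{Step 1: separating the sheets.} Consider the preimage under $s$ of the union of $[0,1]$ and two small closed discs about $0$ and $1$, and add $\cZ$ to it. On this set we define a real continuous function as follows. It is $\zeta(1+\zeta)$ on the disc about $P_0$, it is $1$ on the disc about $P_1$, and it is $0$ on the other discs and on $\cZ$. Along the remaining arcs we choose it positive on $\Gamma$, and so that property 4 holds at the points with $s(P)>0$. This is possible because $\Gamma$ meets the other arcs only at its ends.

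We approximate this function, matching enough derivatives at $P_1$ and at the zeros of $s$. We obtain a real meromorphic $\eta$, with poles in $\Lambda$, that vanishes on $\cZ$, is positive on $\Gamma\setminus\{P_0\}$, has property 2, has property 4 at the points with $s(P)>0$, and is $1+O((1-s)^2)$ at $P_1$.

\emph{Step 2: dominance on circles.} For small $\delta$, the preimage of \eqref{e:Delta} is the union of a sheet $L_1\supset D$ disjoint from $\cZ$ and of a compact set $L_2\supset K$, with $L_1\cap L_2=\{P_1\}$. Define
\[
w^\sharp=1/z_*(s)\ \mbox{ on $L_1$},\qquad
w^\sharp=\eta\exp\big(m(s-1)-2\sqrt{1-s}\,\big)\ \mbox{ on $L_2$},
\]
with the principal square root, and set $w^\sharp=0$ on $\cZ$.

We claim that $w^\sharp$ has properties 3 and 4 if $m$ is large. Apart from its constant term, the exponent has positive Taylor coefficients. So it adds at least $mr$ to $\phi''$, and its real part at $re^{\ii\vartheta}$ is smaller than at $r$ by at least $mr(1-\cos\vartheta)$. For $r\leq r_0$, say, $\eta$ itself has both properties. For $r\geq r_0$, the contribution of $\eta$ to $\phi''$ is bounded, and
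\[
\log|\eta(P)/\eta(P_r)|\leq c\vartheta^2\qquad\mbox{if $P\in K$, $s(P)=re^{\ii\vartheta}$, $|\vartheta|\leq\pi$.}
\]
This holds near $\Gamma$ by Taylor's formula and symmetry, near the other points over $[r_0,1]$ because the left-hand side is negative, and elsewhere because $\vartheta$ is bounded away from zero. The claim follows, the case $\vartheta=0$ being covered by Step~1.

\emph{Step 3: gluing.} Let $L=L_1\cup L_2\cup\cZ$. Choose a meromorphic $\psi$ with poles in $\Lambda$, whose only zero in $L$ is a simple one at $P_1$; it is obtained by approximating a holomorphic function on $C\setminus\Lambda$ with just this zero. Choose also a meromorphic $w_0$ with $w_0(P_1)=1$, whose only pole in $L$ is at $O$, with principal part $4/s$.

In the coordinate $\sigma$ at $P_1$ that equals $\sqrt{1-s}$ on $L_1$, we have $w^\sharp=1+2\sigma+O(\sigma^2)$ on both $L_1$ and $L_2$. Hence $(w^\sharp-w_0)/\psi$ is continuous on $L$ and holomorphic in its interior. Approximating it and then symmetrising, we find for every $\varepsilon>0$ a real meromorphic $w$ with property 2, such that $|w-w^\sharp|\leq\varepsilon$ on $L$ and
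\[
|w-w^\sharp|\leq\varepsilon|1-s|^{1/2}\qquad\mbox{on $L_1$, and on $L_2$ near $P_1$.}
\]
The coefficients of $2+z_*$ are at least $c(n+1)^{-3/2}$. Property 1 follows for small $\varepsilon$ from \eqref{e:walk} and the transfer theorem.

\emph{Step 4: stability.} It remains to see that properties 3 and 4 survive for small $\varepsilon$. For small $r$ this follows from \eqref{e:local}. Near an interior point of $\Gamma$, it follows from the convergence of second derivatives, since $\vartheta\mapsto\Re\,\phi(u+\ii\vartheta)$ is even with second derivative $-\phi''(u)$ at $0$. Away from $\Gamma$ it follows by compactness.

Near $P_1$ on $L_2$, write $\sqrt{1-s}=\sigma=x+\ii y$ and $\log w=-2\sigma+e(\sigma)$. Given $\varepsilon'>0$, we choose first a neighbourhood and then $\varepsilon$ so that $|e(\sigma)|\leq\varepsilon'|\sigma|$ there for $|\arg\sigma|\leq3\pi/8$. Cauchy's estimates give $|e'|+|\sigma e''|\leq c\varepsilon'$ for $|y|\leq x$, in a smaller neighbourhood. This proves property 3, because the term $-2\sigma$ contributes about $\sigma^{-3}/2$ to $\phi''$. For $|s|=r\leq1$, put $x_0=\sqrt{1-r}$. Then $x^2-y^2=1-\Re(s)\geq x_0^2$, so that $y^2\leq2x(x-x_0)$ and
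\[
|\Re\,e(\sigma)-e(x_0)|\leq c\varepsilon'(y^2/x+x-x_0)\leq c\varepsilon'(x-x_0).
\]
Since $x>x_0$ unless $s=r$, property 4 follows.
\end{proof}

From now on we put $z=1/w$. Then
\begin{equation}\label{e:zY}
z=\tfrac14s(1+zY).
\end{equation}
As $|Y|\leq Y(1)=3$ on $D$, the function $z=s/(4-sY)$ is holomorphic on $D$, with $z_n>0$ for $n\geq1$. It follows that $|z|<1$ on $D\setminus\{P_1\}$, and that $O$ is the only zero of $z$ with $|s|\leq1$. The derivative $\phi'$ increases from $1/\nu$ to $\infty$. Hence $w$ maps $\Gamma$ onto $[0,1]$ with non-vanishing differential, and $|z|>1$ on $K\setminus\{P_1\}$.

\section{An invariant cone}\label{s:cone}

Let $\cM$ be the space of real meromorphic functions $g$ on $C$ that are holomorphic at $O$, and for which $zg$ has poles only at poles of $z$. It contains $f$, $z$ and $Y$. Every zero of $s$ other than $O$ is a pole of $z$, and so $\cM$ is invariant under the shift of Taylor coefficients
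\[
Sg=(g-g(0))/s .
\]
For $P\in K$, define the \emph{gap} $\nabla g(P)=g(P)-g(s(P))$, where the second term is the value on the sheet $D$. We call $g\in\cM$ \emph{admissible} if $\D g(P_1)\neq0$ and $\nabla g(P_r)>0$ for $0<r<1$. In that case $g_n\sim cn^{-3/2}$ by singularity analysis~\cite[Chapter~VI]{fs}, and $Sg$ is also admissible. The functions $f$, $z$ and $Y$ are admissible.

We need a stronger form of positivity as well. For $l\geq1$, let $\cP_l$ be the convex cone of real functions $g$ such that $(1+z)^{-l}g$ is holomorphic near $D\cup\Gamma$ and, for some $c>0$,
\begin{equation}\label{e:P}
g_n\geq c(n+1)^{-3/2},\qquad\nabla g(P_r)\geq c\,z(P_r)^l\sqrt{1-r}
\end{equation}
for all $n\geq0$ and $0<r<1$. For instance, $1+z\in\cP_1$. If $(1+z)^{-l}h$ is holomorphic and bounded by $\varepsilon$ on a fixed neighbourhood of $D\cup\Gamma$, then $|h_n|$ and $|\nabla h(P_r)|$ satisfy the reverse inequalities, with a constant $O(\varepsilon)$. Thus $\cP_l$ is stable under small real perturbations of this kind.

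\subsection{Expansion in powers of $z$}

In general $z$ has a large degree, and a function on $C$ is not a function of $z$. We shall expand it in powers of $z$ with coefficients in a finite-dimensional space, from which the phases will come. We write $z=z(P)$ and $z'=z(P')$, and similarly for other functions.

\begin{lem}\label{t:kernel}
There is a finite sum $\kappa(P,P')=\sum_iv_i(P)\omega_i(P')$ of products of real functions and real differentials, all with poles only at poles of $z$, with the following properties, where $V$ is the real span of the $v_i$.
\begin{enumerate}
\item Every $g\in\cM$ is a finite sum $g=\sum_{k\geq-1}z^kc_k(g)$, where
\begin{equation}\label{e:ck}
c_k(g)=\frac1{2\pi\ii}\oint_{|z'|=R}\frac{g(P')\,\kappa(\cdot,P')}{(z')^{k+1}}\in V\qquad\mbox{for any $R>0$.}
\end{equation}
\item The functions in $V$ have at most a simple pole at $P_0$. For $P'\in\Gamma$ we have $\kappa(\cdot,P')=\kappa_{P'}\,\D z'/(1+z')$, where $P'\mapsto\kappa_{P'}$ is a continuous map from $\Gamma$ to $V\cap\cP_1$.
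\end{enumerate}
\end{lem}
\begin{proof}
Let $\Lambda$ now be the set of poles of $z$ other than $P_0$. It is not empty, so $C\setminus\Lambda$ is an affine curve. By a Cauchy kernel we mean a rational expression $\Omega(P,P')$, a function in $P$ and a differential in $P'$, that is regular on $(C\setminus\Lambda)^2$ except for a simple pole with residue $1$ on the diagonal. Cauchy kernels exist, because a surjection of coherent sheaves on an affine variety, here the residue map, is surjective on global sections.

The function $\xi=1/(1+z)$ is holomorphic on $D\cup\Gamma$ and is a coordinate along $\Gamma$. The values that it takes on $\Gamma$ are not taken on $D\setminus\Gamma$. Hence there are small disc-like neighbourhoods $U$ of $D\cup\Gamma$ and $U'$ of $\Gamma$ such that
\[
\Omega(P,P')=\Big(\frac1{\xi'-\xi}+e(P,P')\Big)\D\xi'
\]
with $e$ holomorphic on $U\times U'$. After shrinking the neighbourhoods, $e$ is a uniform limit of polynomials in $\xi'$ whose coefficients are holomorphic in $P$. So $e\,\D\xi'$ is a limit of finite sums of terms $a(P)\,\D b(P')$, and by Runge's theorem we may take $a$ and $b$ meromorphic with poles in $\Lambda$. Subtracting such a sum from $\Omega$ and symmetrising, we obtain a real Cauchy kernel for which $e$ is as small as we wish on a fixed neighbourhood of $(D\cup\Gamma)\times\Gamma$.

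Set $\kappa=(z'-z)\Omega$. It is regular on the square of the affine curve $\{z\neq\infty\}$, and so it is a finite sum of products; we take a shortest one. Substitution gives
\[
\kappa_{P'}=(1+z)\big(1+(\xi'-\xi)\,e(\cdot,P')\big),
\]
which proves the second statement. The first is Cauchy's formula with the kernel $\Omega=\kappa/(z'-z)$ on a region $R_1\leq|z'|\leq R_2$, expanded in geometric series. The integrand in \eqref{e:ck} is regular inside the contour if $k\leq-2$, and outside it if $k$ is large.
\end{proof}

Since $V\cap\cP_1$ is open in $V$ and $\Gamma$ is compact, there is a cone $\cK\subset V$, generated by finitely many elements of $\cP_1$, whose interior contains $\kappa_{P'}$ for all $P'\in\Gamma$.

\subsection{High levels}

The next lemma is proved by the saddle point method, in the manner of the theorems on positive coefficients of large powers~\cite{deangelis}. It is here that the whole of the second branch is used: each of its points is the saddle point for one value of $n/k$.

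\begin{lem}\label{t:saddle}
If $g$ is admissible, then there is a $k_0$ such that $c_k(S^ng)\in\cK$ for all $n,k\geq k_0$.
\end{lem}
\begin{proof}
The cone $\cK$ is defined by finitely many linear inequalities. Applying one of the corresponding functionals to $\kappa$, we obtain a real differential $\omega$, with poles only at poles of $z$, such that $\omega/\D z>0$ on $\Gamma\setminus\{P_0\}$. We must show that
\[
I_{n,k}=\frac1{2\pi\ii}\oint_{|z|=R}(S^ng)\,w^{k+1}\omega
\]
is nonnegative for large $n$ and $k$. It is equal to minus the sum of the residues at the poles of $z$. Where $s\neq0$, the order of a pole of $S^ng$ is at most that of~$g$. At a zero of $s$ in $K$, the difference $S^ng-s^{-n}\nabla g$ is holomorphic. Therefore, for all $k$ beyond a bound that does not depend on $n$,
\begin{equation}\label{e:I}
I_{n,k}=\frac1{2\pi\ii}\oint_{\{P\in K:\,|s|=r\}}s^{-n}w^k\varpi,\qquad\varpi=-w\,(\nabla g)\,\omega,
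\end{equation}
for any $r\in(0,1)$. Since $z(P_r)$ is decreasing in $r$, we have $\varpi/\D s>0$ at the interior points of $\Gamma$.

Suppose that $I_{n,k}<0$ along a sequence with $n,k\to\infty$. We may assume that $n/k$ has a limit $\mu\in[0,\infty]$, and we pass to further subsequences as needed.

\emph{Case 1: $1/\nu<\mu<\infty$.} Choose $r$ so that $\phi'(\log r)=n/k$. It converges to a point of $(0,1)$. By properties 3 and 4 of Lemma~\ref{t:w}, $P_r$ is a non-degenerate saddle point, and the only point of the contour where $|w|$ is maximal. Hence
\[
I_{n,k}\sim\frac{r^{1-n}\,w(P_r)^k}{\sqrt{2\pi k\phi''(\log r)}}\;\frac{\varpi}{\D s}(P_r)>0 .
\]

\emph{Case 2: $\mu\leq1/\nu$.} As $2k-n\to\infty$, property 2 shows that only $P_0$ contributes a residue. Write $\varpi=\zeta^{j-1}b(\zeta)\D\zeta$ there, with $b(0)>0$. Then $I_{n,k}$ is a positive multiple of the coefficient of $\zeta^m$ in $b(\zeta)e^{k\theta(\zeta)}$, where $m=\nu n-k-j$. If $m<0$, this coefficient is zero. If $m\geq0$ is constant, it is a polynomial in $k$ with leading term $b(0)(k\theta'(0))^m/m!$. Otherwise $m\to\infty$ and $m=o(k)$. We then integrate over $\zeta=xe^{\ii\vartheta}$, where $kx\theta'(x)=m$ and $x\to0$. The exponent $k\theta(\zeta)-k\theta(x)-\ii m\vartheta$ is $-(\frac12+o(1))m\vartheta^2+O(m|\vartheta|^3)$, and by \eqref{e:local} its real part is at most $-cm\vartheta^2$. So the coefficient is asymptotic to $b(0)x^{-m}e^{k\theta(x)}/\sqrt{2\pi m}>0$.

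\emph{Case 3: $\mu=\infty$.} Summing over the sheets, we write \eqref{e:I} as an integral in the $s$-plane. We move the contour to the boundary of the disc $|s|\leq1+\delta$ slit along $[1,1+\delta]$, for a small fixed $\delta$. The circle contributes $O(e^{-cn})$, because $k=o(n)$.

Near $s=1$, the sum of $w^k\varpi/\D s$ over the sheets that do not pass through $P_1$ has the form $a_k(s)+b_k(s)g(s)$. Here $a_k$ and $b_k$ are holomorphic, being traces of holomorphic differentials, and they are $O(e^{-ck})$ by property 4. The jump of $g$ across the slit is $O(|1-s|^{1/2})$, so these sheets contribute $O(e^{-ck}n^{-3/2})$.

On the remaining sheet we use the coordinate $v=\log z$ at $P_1$. The gap $\nabla g$ extends holomorphically across $P_1$, where it has a simple zero. Thus
\[
-\log s=\Theta(v)=bv^2+O(v^3),\qquad\varpi=-A(v)\D v,\qquad A(v)=av+O(v^2),
\]
with $a,b>0$. The two sides of the slit lift to an arc through $v=0$, traversed downwards. We move it to a vertical segment through the saddle point $v_0\sim k/(2bn)$ defined by $n\Theta'(v_0)=k$. The connecting pieces can be kept in $|s|\geq1+\delta/2$, and contribute $O(e^{-cn})$. Laplace's method, which is uniform for $v_0$ near $0$, gives for the segment
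\[
\frac{e^{n\Theta(v_0)-kv_0}}{\sqrt{2\pi n\Theta''(v_0)}}\,\big(A(v_0)+O(1/n)\big).
\]
We have $A(v_0)\sim ak/(2bn)$ with $k\to\infty$, and $n\Theta(v_0)-kv_0=o(k)$. So this term is positive, it is of size $kn^{-3/2}e^{-o(k)}$, and it dominates the others.

In each case we have reached a contradiction.
\end{proof}

\subsection{Low levels}

\begin{prop}\label{t:cone}
For every large $l$ there is a cone $\cK_0$ in the finite-dimensional space $V_l=\cM\cap\sum_{-1\leq k<l}z^kV$, generated by finitely many elements of $\cP_l$, with the following property. If $g$ is admissible and $n$ is large enough, then
\[
S^ng\in{\rm int}\,\cK_0+\sum_{k\geq l}z^k\cK .
\]
\end{prop}
\begin{proof}
Take $R$ so small that $\{|z|\leq R\}$ consists of a small neighbourhood of $O$ and of a set on which $|s|>1$. On these two parts we have, respectively,
\[
S^ng=\sum_{m\geq0}g_{n+m}s^m\qquad\mbox{and}\qquad S^ng=s^{-n}g-\sum_{1\leq m\leq n}g_{n-m}s^{-m}.
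\]
Since $g_n\sim cn^{-3/2}$, it follows that $S^ng/g_n\to1/(1-s)$ uniformly on $|z|=R$. Thus, for each $k$,
\begin{equation}\label{e:hk}
\frac{c_k(S^ng)}{g_n}\to h_k=\frac1{2\pi\ii}\oint_{|z'|=R}\frac{\kappa(\cdot,P')}{(1-s')(z')^{k+1}},
\end{equation}
and the limit does not depend on $g$. We have $h_{-1}=0$, and $\sum_{k\geq0}z^kh_k=1/(1-s)$ near $O$ by Cauchy's formula.

For large $k$, the integral in \eqref{e:hk} is minus the sum of the residues at the points with $s'=1$. At $P_1$ we have $1-s\sim b(z-1)^2$ with $b>0$, and at the other points $|z|>1$. Hence
\[
h_k=\frac k{2b}\,\kappa_{P_1}+O(1).
\]
So there is a $k_1\geq1$ such that $h_k-ck\kappa_{P_1}\in\cK$ for $k\geq k_1$. In particular, these $h_k$ are interior points of $\cK$.

We claim that $B_l=\sum_{0\leq k<l}z^kh_k$ belongs to $\cP_l$ for large $l$. If $y\in\cK$, then $z^ky$ has nonnegative Taylor coefficients, and $\nabla(z^ky)(P_r)\geq z(P_r)^k\,\nabla y(P_r)$. Keeping only the term $k=l-1$ among those with $k\geq k_1$, we obtain
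\[
\nabla B_l(P_r)\geq\big(c(l-1)-c'\big)\,z(P_r)^l\sqrt{1-r},
\]
where $c'$ accounts for $B_{k_1}$. This gives the second inequality in \eqref{e:P} for $l\geq l_0$, say. So $B_{l_0}$ is admissible, and it satisfies the first inequality for $n\geq n_0$. The coefficients of $B_l$ increase with $l\geq l_0$, and those of index $n<l$ are equal to~$1$. The claim follows for $l\geq\max(l_0,n_0)$.

Choose $\cK_0$, generated by elements of $V_l\cap\cP_l$, with $B_l$ in its interior. By \eqref{e:hk}, the terms with $k<l$ in the expansion of $S^ng$ add up to an interior point of $\cK_0$ when $n$ is large. For $k\geq l$ we have $c_k(S^ng)\in\cK$ when $n$ is large, by Lemma~\ref{t:saddle} if $k\geq k_0$, and by \eqref{e:hk} for the finitely many other $k$.
\end{proof}

We summarise the outcome in a form that no longer refers to $C$.

\begin{defn}\label{d:system}
A \emph{positive system} for a series $f$ with $f(0)=0$ consists of two series $z$ and $Y$ that satisfy \eqref{e:zY}, and of a finite family $\cY$ of non-zero series with nonnegative coefficients. The family contains $f$, $Sf$, $Sz$ and $Y$, and every $y\in\cY$ satisfies an equation
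\begin{equation}\label{e:system}
y=y(0)+s\sum_{k\geq0}\sum_{y'\in\cY}\alpha_k(y,y')\,z^ky',
\end{equation}
where the sum is finite and the $\alpha_k(y,y')$ are nonnegative constants.
\end{defn}

\begin{cor}\label{t:system}
Under Assumption~\ref{a:reg}, $f$ has a positive system whose members converge at $s=1$, and in which $Sf$ can be reached from $Sz$ through positive coefficients $\alpha_k$.
\end{cor}
\begin{proof}
Take $l$ so large that $Sf\in V_l$. The generators of $\cK$ and $\cK_0$, together with $f$, $Sf$, $Sz$ and $Y$, are finitely many admissible functions with nonnegative coefficients. Choose $n$ so that Proposition~\ref{t:cone} applies to all of them, and let $\cY$ consist of their images under $S^j$, for $0\leq j<n$, repetitions being kept as separate members. Then \eqref{e:system} is the identity $y=y(0)+s\,Sy$. An interior point of $\cK_0$ remains in $\cK_0$ when a small multiple of $Sf$ is subtracted, so we can give $Sf$ a positive coefficient in the expansion of $S^n(Sz)$.
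\end{proof}

\section{From transforms to processes}\label{s:build}

\subsection{Uniformisation}

As in Maier's approach to PH distributions~\cite{maier}, we first pass to discrete time.

\begin{lem}\label{t:unif}
Assume {\rm P1--P4}. For large $\mu$, the series $f(s)=\hp(\mu/s-\mu-\gamma)$ has nonnegative coefficients and radius of convergence $1$, and $1$ is its only singularity on the unit circle.
\end{lem}
\begin{proof}
Put $p_0(t)=e^{\gamma t}p(t)$ and $\hp_0(q)=\hp(q-\gamma)$. By P1--P3, for small $\delta$ the function $\hp_0$ is holomorphic outside the union of $[-\delta,0]$ and a compact subset of $\Re(q)\leq-\delta$. For large $\mu$ this union, apart from the origin, lies in the open disc $|q+\mu|<\mu$. This proves the statements about singularities. Integrating around the union, we have
\[
\mu f_{n+1}=\frac1{2\pi\ii}\oint\hp_0(q)(1+q/\mu)^n\D q=\sum_{j}\binom nj\mu^{-j}p_0^{(j)}(0).
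\]
Suppose that this is negative along a sequence with $\mu\to\infty$. We may assume that $t=n/\mu$ has a limit in $[0,\infty]$.

If the limit $t_*$ is positive and finite, then the integral tends to $p_0(t_*)>0$. If $t\to0$, let $p_0^{(i)}(0)>0$ be the first non-zero derivative. The sum vanishes for $n<i$. For $n\geq i$ it is $\binom ni\mu^{-i}(p_0^{(i)}(0)+O(t))$, because $\binom nj\leq\binom nin^{j-i}$ for $j\geq i$ and the derivatives grow at most geometrically.

If $t\to\infty$, then the part of the contour away from $[-\delta/2,0]$ contributes $O(e^{-ct})$. By P3 and P4, up to an additive constant, $\hp_0(q)=bq^{-\alpha}(1+O(q^{1/2}))$ at the origin, where either $\alpha>0$ and $b>0$, or $\alpha=-1/2$ and $b<0$. The substitution $q=u/t$ and dominated convergence in Hankel's integral give $\mu f_{n+1}\sim bt^{\alpha-1}/\Gamma(\alpha)$, with Euler's Gamma function, and this is positive. Each case is a contradiction.
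\end{proof}

\subsection{Removing the poles}

We use Soittola's theorem~\cite{soi}, see also~\cite[Chapter~8]{br}: if a rational function has nonnegative Taylor coefficients and a unique pole of minimal modulus, then its coefficients are of the form $\bs aN^k\bs b$, with a nonnegative matrix $N$ and nonnegative vectors $\bs a$ and $\bs b$.

\begin{lem}\label{t:poles}
Let $f$ satisfy Assumption~\ref{a:reg}, except that $f(1-\sigma^2)$ has a pole in $(-1,0]$. Then $f=g+h$, where $g$ satisfies Assumption~\ref{a:reg}, and $h$ has a positive system whose members converge at every $s\in(0,1]$ where $f$ does.
\end{lem}
\begin{proof}
We use the variable $u=(1-\sigma)^2$, which is equal to $sz_*(s)$ on the unit disc, see \eqref{e:walk}. As a function of $u$, $f$ is meromorphic on $(0,4)$ with finitely many poles. It tends to $+\infty$ as $u$ increases to the first of them, $u_1\geq1$; this follows from P4, or from the positivity of the coefficients if $u_1=1$.

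Let $\varphi(u)$ be the sum of the principal parts at these poles, minus $(4-u)^{-m}$, where $m$ is so large that $f-\varphi\to+\infty$ as $u\uparrow4$. Then $\varphi_k\sim ck^ju_1^{-k}$ for some $j\geq0$. For $l$ so large that $\varphi_k>0$ for all $k\geq l$, define
\[
h=\sum_{k\geq l}\varphi_ku^k,\qquad g=f-h .
\]
The function $g$ is algebraic and is holomorphic in $\sigma$ on $(-1,1)$. It has no singularity in the closed unit disc except possibly at $1$, because $|u|<1$ at all other points. Consider
\[
\frac{g(1-\sigma^2)\big|_{\sigma=-x}-g(1-\sigma^2)\big|_{\sigma=x}}{x},\qquad0\leq x<1,
\]
defined by continuity at $x=0$. It is continuous in $x$, tends to $+\infty$ as $x\uparrow1$, and increases with $l$. As $l\to\infty$, it tends to the same quotient for $f$ if $(1+x)^2<u_1$, and this is positive by P4. If $(1+x)^2\geq u_1$, it tends to $+\infty$. By compactness it is positive on $[0,1)$ for $l\geq l_0$, say.

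For $l=l_0$ we then have $g_n>0$ for $n\geq n_0$. The coefficients $g_n$ increase with $l$, and they are equal to $f_n$ for $n<2l$. So $g$ satisfies Assumption~\ref{a:reg} if $l$ is large.

Fix such an $l\geq2$. By Soittola's theorem, $h=\bs a\bs y$ with $\bs y=(I-uN)^{-1}\bs b$. After deleting the indices that do not contribute to $h$, the entries of $\bs y$ are non-zero and converge wherever $h$ does. The equations
\begin{gather*}
\bs y=\bs b+sz_*N\bs y,\qquad h=sz_*\,\bs aN\bs y,\qquad Sh=sz_*^2\,\bs aN^2\bs y,\\
Sz_*=\tfrac14+s(\tfrac12+\tfrac14z_*)Sz_*,\qquad Y=2+s\,Sz_*
\end{gather*}
form a positive system for $h$, with $z=z_*$.
\end{proof}

Assume now P1--P4, take $f$ from Lemma~\ref{t:unif}, and put $\lambda=\mu+\gamma$ and $s_0=\mu/\lambda$. Then $\hp(q)=f(s_0\bar s)$, where $\bar s=\lambda/(\lambda+q)$. By Corollary~\ref{t:system} and Lemma~\ref{t:poles}, $f$ is a sum of at most two series with positive systems that converge at~$s_0$. A mixture of distributions is realised on the disjoint union of the phase spaces, so it is enough to treat a single positive system.

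For each series $y$, write $\bar y=y(s_0\bar s)/y(s_0)$. Equations \eqref{e:system} and \eqref{e:zY} become
\begin{equation}\label{e:prob}
\bar y=\pi(y)+\bar s\sum_{k,y'}\pi_k(y,y')\,\bar z^k\bar y',\qquad
\bar z=\bar s\big(\pi_*+(1-\pi_*)\bar z\bar Y\big),
\end{equation}
with nonnegative coefficients. Setting $q=0$, we see that $\pi(y)$ and the $\pi_k(y,y')$ add up to one for each $y$, and that $0<\pi_*<1$. For large $q$, the right-hand sides define a contraction of the unit cube, and so \eqref{e:prob} has only one solution with values in $[0,1]$.

\subsection{The lattice case}

Take $E=\cY$. In phase $y$, events occur at rate $\lambda$. With probability $\pi(y)$ the level decreases by one and the phase becomes $Sz$. With probability $\pi_k(y,y')$ the level increases by $k$ and the phase becomes $y'$.

Write $\E_y[e^{-q\tau_{-1}}]=\bar s\,\widehat y$, and let $\widehat z$ be this transform from phase $Sz$. Every lower level is entered in phase $Sz$, so conditioning on the first event gives the first set of equations in \eqref{e:prob} for the $\widehat y$, together with $\widehat z=\bar s\,\widehat{Sz}$. The barred quantities satisfy the same equations, which again form a contraction for large $q$. Hence $\widehat y=\bar y$. Starting in phase $Sf$, the transform of $\tau_{-1}$ is $\bar s\,\overline{Sf}=\bar f$. The block $A_{-1}$ has one non-zero column, and this remains true when the levels are grouped to form a QBD. This proves that (d) implies (a). Clearly (a) implies (b), by killing the process at $\tau_{-1}$.

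Suppose that $\ell$ has no real pole, so that only the system of Corollary~\ref{t:system} is needed. Keep the phases that can be reached from $Sz$; they include $Sf$. They communicate, because from each of them $\tau_{-1}$ is finite and ends in phase $Sz$. There is a loop with displacement $-1$. There is also a loop with positive displacement, since otherwise the level would be bounded above and $z$ would be a rational function of $s$. So $(X,J)$ is irreducible, and Theorem~\ref{t:irr} is proved. \qed

\subsection{The non-lattice case}

Put $\lambda_+=2\lambda\pi_*$ and $\lambda_-=2\lambda(1-\pi_*)$. The fluid queue has a single descending phase, with rate $-1$, and it has a \emph{routine} for each $y\in\cY$. With probability $\pi(y)$, routine $y$ enters the descending phase at once. With probability $\pi_k(y,y')$, it rests at rate $0$ for an exponential time with parameter $\lambda$, then rises at rate $1$ during $k$ exponential times with parameter $\lambda_+$, and then starts routine $y'$. The descending phase is interrupted at rate $\lambda_-$, whereupon routine $Y$ starts. This requires finitely many phases.

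Let $\widehat y$ be the transform of $\tau_0^-$ when routine $y$ starts at level $0$. Levels are crossed downwards only in the descending phase. From that phase, the time needed to go down by $x$ has transform $e^{-\Psi x}$, with $\Psi=q+\lambda_-(1-\widehat Y)$. One rising stage, together with the later descent through the same distance, therefore has transform
\[
\widehat z=\frac{\lambda_+}{\lambda_++q+\Psi}=\frac{\lambda\pi_*}{\lambda+q-\lambda(1-\pi_*)\widehat Y}.
\]
This is the second equation in \eqref{e:prob}, and conditioning on the choice made by a routine gives the first. Hence $\widehat y=\bar y$. Starting with routine $f$, for which $\pi(f)=0$, we find that $\tau_0^-$ has transform $\bar f$. So (d) implies (c), and Theorem~\ref{t:main} is proved. \qed

\section{Applications}\label{s:appl}

\subsection{Closure properties}

A MAP cannot tell that it has reached a particular level, so there is no evident way to make it start a new task at a first passage time. Theorem~\ref{t:main} shows that this does not restrict the distributions.

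\begin{cor}
The class of distributions in Theorem~\ref{t:main} is closed under convolution, under sums of a geometric number (at least one) of independent copies, and under taking the minimum with an independent positive PH random variable.
\end{cor}
\begin{proof}
Start from representations of type (a). Each of the new random variables is the lifetime of a QBD with a boundary. For the sums, a step down from level $0$ is replaced by a restart or by killing. For the minimum, the state of the PH variable is added to the phase, and its absorption becomes killing.
\end{proof}

\subsection{Examples}

The busy period of the M/M/1 queue with arrival and service rates $1/2$ has transform $b(q)=1+q-\sqrt{q(q+2)}$, whose second branch is $1/b$. The density corresponding to $b^k$ is $ke^{-t}I_k(t)/t$, where $I_k$ is the modified Bessel function.

\paragraph{The inequality fails.} For $0<\varepsilon<1/2$, consider the density
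\[
p(t)=\frac{e^{-t}\,(I_1(t)-2\varepsilon I_2(t))}{(1-\varepsilon)\,t},\qquad\mbox{with}\qquad\hp=\frac{b-\varepsilon b^2}{1-\varepsilon}.
\]
Its ratio to the busy period density is bounded above and below, and tends uniformly to $1$ as $\varepsilon\to0$. It satisfies P1--P3, and it has the usual square-root singularity. But the second branch has no pole, and it differs from the first by
\[
(1-\varepsilon)^{-1}(1/b-b)\big(1-2\varepsilon(1+q)\big),
\]
which is negative for large $q$. So no QBD and no fluid queue has this first passage density, however many phases are used.

\paragraph{The second branch has a branch point.} The transform $2-\sqrt{4-3b}$ is that of a sum of a random number of busy periods. Its second branch has a branch point at $q=1/24$. So P3 fails, and the distribution is outside the class.

\paragraph{The second branch has a pole.} The transform $b/(2-b)$ is that of a sum of a geometric number of busy periods. It satisfies P1--P4, and its second branch has a pole at $q=1/4$. It is therefore the transform of $\tau_{-1}$ for some QBD, but not for an irreducible one.

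\section{Conclusion}\label{s:concl}

With finitely many phases, QBDs and fluid queues have the same first passage time distributions, and these can be recognised from the sign of the density and from two branches of the transform. We end by recording what our results do not cover.

The proof gives no bound on the number of phases, since it relies on approximation and compactness. It concerns the distribution of the passage time alone, and not its joint distribution with the final phase. In the lattice case we assumed bounded jumps, and in the non-lattice case we allowed neither jumps nor Brownian components. The last restriction is essential for the statement as it stands: the time needed by a Brownian motion to descend an exponentially distributed distance has a transform with a branch point at infinity, so that P1 fails.

\end{document}
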